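# HAMILTON-JACOBI EQUATIONS WITH CONTROLLED GENERATORS AND OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time dependent optimal design the control is the leading coefficient of a partial differential equation, so the Hamilton-Jacobi equation contains a family of unbounded operators with different domains. We develop a viscosity solution theory for such first order Bellman equations in Hilbert space. We assume uniformly quasi-dissipative linear generators, Lipschitz nonlinear terms, a uniform energy bound and locally Lipschitz costs of quadratic growth. The value function is then a viscosity solution and a limit of classical subsolutions. The comparison principle holds for all such costs if and only if every path converges when its switching times accumulate. Two-phase conduction satisfies this condition. Stirring of a passive scalar satisfies it under an $H^1$ bound on the velocity, and violates it under an $L^\infty$ bound. We also examine the hypothesis of Carlsson, Sandberg and Szepessy that long time design reproduces stationary design. It holds for their two single load energy designs. At every contrast it fails for impedance tomography with two currents and suitable inconsistent data.

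*Key words and phrases.* Hamilton-Jacobi, viscosity solutions, comparison principle, optimal design, mixing, impedance tomography.

**Contents**

1. Introduction to Control of Leading Coefficients
2. Viscosity Solutions for Controlled Generators
   - 2.1. Derivation of Classical Subsolutions
   - 2.2. A Variational Principle along Paths
   - 2.3. Derivation of Existence and Comparison
   - 2.4. Non-Uniqueness for Incomplete Systems
   - 2.5. Error Representation and Long Time Limit
3. Three Conduction Designs over Long Times
   - 3.1. Minimal Power
   - 3.2. Maximal Power
   - 3.3. Reconstruction
4. An Example from Optimal Stirring

References

## 1. Introduction to Control of Leading Coefficients

Dynamic programming turns a control problem into a Hamilton-Jacobi equation for its value. The comparison principle for this equation identifies the value, certifies global optimality and converts errors in the Hamiltonian into errors in the objective. When the state solves a partial differential equation, the Hamilton-Jacobi equation is posed in a Hilbert space and contains unbounded terms. Optimal design adds a further difficulty: the control selects the unbounded operator itself, such as $\operatorname{div}(\sigma\nabla\,\cdot)$, and with it the domain of the operator.

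Carlsson, Sandberg and Szepessy [7] analyze stationary design problems by embedding them in time dependent problems of this kind. Their analysis leaves two questions open. The first is whether the infinite dimensional Hamilton-Jacobi equation is well posed. They note in [7, Section 2.2] that a theory is missing when the second order terms depend on the control, and they work with finite element spaces instead. The second is whether the long time average of the dynamic optimum equals the stationary optimum. This is hypothesis (19) of their main theorem.

The theories of Crandall and Lions [10], Tataru [21] and Ishii [15] are built around one fixed unbounded operator, which determines the test functions. Boundary control [6] and variational evolution equations [2] have been treated on the same basis; see [14] for a survey. Finitely many generators with positive switching costs appear in [20], where each equation of the resulting system still has one generator. Existence of viscosity solutions for general families of semigroups is studied in [19]. Uniqueness with a controlled diffusion coefficient is known for mean field control on spaces of probability measures [9], through particle approximations specific to that setting. We know of no comparison principle for a general family of generators, or for the conduction problem of [7].

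This work proves such a principle under a condition that is also necessary. Call a control system *complete* if each path has a limit at a time where its switching times accumulate. Under assumptions (A1)-(A3) below, Theorem 2.1 shows that the value function of a complete system is the unique viscosity solution of quadratic growth. For an incomplete system, uniqueness fails already for zero costs. The theorem requires no common domain, compactness or smoothing, and all $C^1$ functions are test functions. It also provides classical subsolutions, which make the error inequality (14) of [7] rigorous in infinite dimension.

The proof has two main steps. First, we write the Lasry-Lions regularization [16] as a supremum over random perturbations. In this form it respects dynamic programming for all the generators at once. Second, we regularize a controlled version of Tataru's distance [21] and use it in a smooth variational principle of the type in [5], [12]. Comparison with smooth approximations of the value function goes back to Lions [17] and is also the strategy of [9]. In finite dimension, Bernard [4] obtained $C^{1,1}$ subsolutions by a related double regularization.

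Section 3 treats the second question for the three designs of [7]. Section 4 shows that both alternatives of Theorem 2.1 occur in optimal stirring. Differential games, stochastic control and convergence of finite element approximations are not treated.

## 2. Viscosity Solutions for Controlled Generators

Let $X$ be a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $V$ be a Hilbert space, dense in $X$, with norm $\|\cdot\|\ge|\cdot|$. The choice $V=X$ is allowed. We write $\|\cdot\|_*$ for the norm of $V'\supset X$, and use $\langle\cdot,\cdot\rangle$ also for the duality pairing.

For each $\sigma$ in an arbitrary nonempty set $\mathcal A$, let $L_\sigma$ generate a strongly continuous semigroup on $X$, with $D(L_\sigma)\subset V$, and let $\phi_\sigma\in V$. Consider

$$
\partial_t\varphi_t=f(\varphi_t,\sigma_t),\qquad f(\phi,\sigma):=L_\sigma(\phi-\phi_\sigma)+b(\phi,\sigma)\quad\text{for }\phi\in D_\sigma:=\phi_\sigma+D(L_\sigma).\tag{1}
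$$

The shift $\phi_\sigma$ accounts for inhomogeneous boundary conditions. Constants $c,C>0$ may change from line to line but never depend on the control. We assume:

**(A1)** $\langle L_\sigma v,v\rangle\le C|v|^2-c\|v\|^2$ on $D(L_\sigma)$, and $b(\cdot,\sigma):X\to X$ has Lipschitz constant at most $C$.

**(A2)** For each $z$ in a dense subset of $X$ containing $0$, there is a constant $C_z$ such that
$$\langle f(\phi,\sigma),\phi-z\rangle\le C_z+C|\phi-z|^2-c\|\phi\|^2,\qquad\sigma\in\mathcal A,\ \phi\in D_\sigma .$$

**(A3)** The costs $h:V\times\mathcal A\to\mathbb R$ and $g:X\to\mathbb R$ satisfy $|h(0,\sigma)|\le C$ and
$$
\begin{aligned}
|h(\phi,\sigma)-h(\phi',\sigma)|&\le C(1+\|\phi\|+\|\phi'\|)\|\phi-\phi'\|,\\
|g(\phi)-g(\phi')|&\le C(1+|\phi|+|\phi'|)|\phi-\phi'|.
\end{aligned}
$$

For $V=X$, the first part of (A1) only says that the generators are uniformly quasi-dissipative.

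**Example 2.1** (Two-phase conductor). Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\mathcal A$ consist of the measurable functions $\sigma:\Omega\to\{\sigma_-,\sigma_+\}$, where $0<\sigma_-<\sigma_+$. For $N$ loads, let $V$ be the functions in $H^1(\Omega)^N$ with mean zero, and let $X$ be its closure in $L^2$. Given $q\in V'$, for instance $N$ surface currents, set

$$
\langle f(\phi,\sigma),\lambda\rangle:=\langle q,\lambda\rangle-\int_\Omega\sigma\nabla\phi:\nabla\lambda\,dx,\qquad\phi,\lambda\in V.\tag{2}
$$

Here $b=0$, $\phi_\sigma$ is the stationary potential, and $D_\sigma$ is dense in $V$. Poincaré's inequality gives (A1), and (A2) for all $z\in V$. The Dirichlet problem, with $V=H_0^1(\Omega)^N$, is covered in the same way.

Controls are piecewise constant in time, and a *path* is the corresponding mild solution of (1). For a constant control $\sigma$ and initial value in $D_\sigma$, the path is *classical*: it is $C^1$ in $X$, remains in $D_\sigma$ and is continuous in the graph norm [8, Section 4.3]. By (A1) it is then continuous in $V$. Two classical paths with the same control satisfy

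$$
\begin{aligned}
|\varphi_t-\varphi'_t|^2+c\int_0^t\|\varphi_s-\varphi'_s\|^2ds&\le e^{Ct}|\varphi_0-\varphi'_0|^2,\\
|\varphi_t-z|^2+c\int_0^t\|\varphi_s\|^2ds&\le e^{Ct}\big(|\varphi_0-z|^2+2C_zt\big).
\end{aligned}\tag{3}
$$

Density and concatenation extend (3) to all paths. Choosing $z$ close to $\phi$ shows that

$$
\omega_\phi(t):=\sup\Big\{|\varphi_s-\phi|+\int_0^s(1+\|\varphi_r\|^2)\,dr\ :\ s\le t,\ \varphi_0=\phi\Big\}\to0\quad\text{as }t\to0,\tag{4}
$$

where the supremum is over all controls.

For $t\le T$ define the value function

$$
u(\phi,t):=\inf\Big\{\int_t^Th(\varphi_s,\sigma_s)\,ds+g(\varphi_T)\ :\ \varphi_t=\phi\Big\}.
$$

Splitting the control at time $t+\tau\le T$ gives the dynamic programming principle

$$
u(\phi,t)=\inf\Big\{\int_t^{t+\tau}h\,ds+u(\varphi_{t+\tau},t+\tau)\ :\ \varphi_t=\phi\Big\}.\tag{5}
$$

On bounded time intervals, (3) and (A3) yield $|u|\le C(1+|\phi|^2)$ and

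$$
|u(\phi,t)-u(\phi',t)|\le C(1+|\phi|+|\phi'|)|\phi-\phi'|.\tag{6}
$$

By (4)-(6), $u$ is continuous. Its Hamilton-Jacobi equation is

$$
\partial_tu+H(\partial u,\phi)=0,\qquad u(\cdot,T)=g,\qquad H(\lambda,\phi):=\inf_{\sigma\in\mathcal A}\{\langle f(\phi,\sigma),\lambda\rangle+h(\phi,\sigma)\},\tag{7}
$$

where $\partial$ is the Fréchet gradient in $X$. In Example 2.1, $H$ is defined on $V\times V$ by (2). In general each term in the infimum has its own domain. For a $C^1$ function $\psi$ and $\phi\in D_\sigma$ we write

$$
\mathcal D_\sigma\psi:=\partial_t\psi+\langle\partial\psi,f(\phi,\sigma)\rangle,\qquad\mathcal L_\sigma\psi:=\mathcal D_\sigma\psi+h(\phi,\sigma).
$$

**Definition 2.1.** Let $v:X\times(0,T]\to\mathbb R$, and let $\psi$ range over the functions that are $C^1$ near a point $(\phi,t)\in X\times(0,T)$.

- An upper semicontinuous $v$ is a *subsolution* if, whenever $v-\psi$ has a local maximum at $(\phi,t)$, for every $\sigma\in\mathcal A$ and $\epsilon>0$ each neighborhood of $(\phi,t)$ contains a point of $D_\sigma\times\mathbb R$ where $\mathcal L_\sigma\psi>-\epsilon$.
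- A lower semicontinuous $v$ is a *supersolution* if, whenever $v-\psi$ has a local minimum at $(\phi,t)$, for every $\epsilon>0$ each neighborhood of $(\phi,t)$ contains, for some $\sigma\in\mathcal A$, a point of $D_\sigma\times\mathbb R$ where $\mathcal L_\sigma\psi<\epsilon$.

A *viscosity solution* is both a subsolution and a supersolution, and equals $g$ at time $T$.

When $V=X$ and the generators are uniformly bounded, this is the usual definition.

**Definition 2.2.** The system (1) is *complete* if $\lim_{t\uparrow\tau}\varphi_t$ exists in $X$ for every initial value, every $\tau<\infty$, and every control on $[0,\tau)$ that is piecewise constant on compact subintervals.

A system with a single control is complete. So is Example 2.1, since (2) and (3) place each such path in $L^2(0,\tau;V)\cap H^1(0,\tau;V')\subset C([0,\tau];X)$.

**Theorem 2.1.** *Assume (A1)-(A3).*

*(i) The value function $u$ is a viscosity solution of (7). Every subsolution $v$ with $v\le C(1+|\phi|^2)$ and $v(\cdot,T)\le g$ satisfies $v\le u$.*

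*(ii) For small $\delta>0$ there are functions $\psi_\delta\in C^1(X\times[0,T])$, with gradient Lipschitz in $\phi$, such that $\psi_\delta\le u$ and $\psi_\delta\to u$ pointwise as $\delta\to0$. For every $\sigma$ they satisfy*

$$
\partial\psi_\delta\in V\quad\text{and}\quad\mathcal L_\sigma\psi_\delta\ge c\delta\|\partial\psi_\delta\|^2\qquad\text{on }D_\sigma\times[0,T).\tag{8}
$$

*(iii) If the system is complete, every supersolution $v$ with $v\ge-C(1+|\phi|^2)$ and $v(\cdot,T)\ge g$ satisfies $v\ge u$. Thus comparison holds, and $u$ is the only viscosity solution of at most quadratic growth.*

*(iv) If the system is not complete, then for $h=0$, $g=0$ and every $T>0$, equation (7) has a bounded continuous viscosity solution different from $u=0$.*

**Remark 2.1** (The equation need not hold classically). In Example 2.1 take $N=1$, $q=0$, $h=0$, and let $\Omega$ have its centroid at the origin. Put $\phi=x_1$ and $g=\langle x_2,\cdot\rangle$, so that $H(\partial g,\phi)=0$. A laminate with normal parallel to $e_1-e_2$ has an effective tensor with $A_{21}>0$. The homogenized path is a limit of admissible paths and is continuous in $V$, which gives
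$$u(\phi,T-t)\le u(\phi,T)-tA_{21}|\Omega|+o(t).$$
Hence (7) fails in the classical sense at $(\phi,T)$. Definition 2.1 detects such microstructure through the nearby states, so the Hamiltonian does not have to be relaxed in advance.

We shall use the function $W(\phi,t):=e^{K(T-t)}(1+|\phi|^2)$. For large $K$, assumption (A2) with $z=0$ gives

$$
\mathcal D_\sigma W\le-c(1+\|\phi\|^2),\qquad t\le T.\tag{9}
$$

We shall also use the following consequence of (A3) and Young's inequality. For any fixed $c'>0$ and all small $\delta$,

$$
h(\phi+y,\sigma)-h(\phi,\sigma)\le\frac{c'}{\delta}\|y\|^2+C\delta(1+\|\phi\|^2).\tag{10}
$$

### 2.1. Derivation of Classical Subsolutions

Let $I$ be an interval and $k$ a running cost satisfying (A3). We call $w:X\times I\to\mathbb R$ *dominated by $k$* if, along all paths,

$$
w(\varphi_s,s)\le w(\varphi_t,t)+\int_s^tk(\varphi_r,\sigma_r)\,dr,\qquad s<t.
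$$

For a random vector $Y$ with finitely many values in $X$, set $P(Y):=\mathbb E|Y|^2+|\mathbb EY|^2$, and define

$$
w^\delta(\phi,t):=\sup_Y\Big\{\mathbb E\,w(\phi+Y,t)-\frac{P(Y)}{\delta}\Big\}.\tag{11}
$$

Randomization makes $w^\delta$ differentiable. A linear contraction decreases both terms of $P$, which is why domination is nearly preserved.

**Lemma 2.1.** *Let $w$ satisfy (6) and be dominated by $k$. For small $\delta$, the function $w^\delta(\cdot,t)$ has a gradient with Lipschitz constant $4/\delta$, and*

$$
0\le w^\delta-w\le C\delta(1+|\phi|^2).\tag{12}
$$

*If $\xi\in X$ and $\varphi$ is a classical solution of $\partial_r\varphi_r=f(\varphi_r,\sigma)+\xi$, then*

$$
w^\delta(\varphi_s,s)\le w^\delta(\varphi_t,t)+\int_s^t\Big(k(\varphi_r,\sigma)+C\delta(1+\|\varphi_r\|^2)+\frac C\delta\|\xi\|_*^2\Big)dr.\tag{13}
$$

*If $w$ is $1$-Lipschitz in $\phi$ and $k$ is constant, then $w^\delta$ is $1$-Lipschitz. In this case the factors $1+|\phi|^2$ and $1+\|\varphi_r\|^2$ can be replaced by $1$, with $C$ independent of $w$.*

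*Proof.* The choice $Y=0$ gives $w^\delta\ge w$. Any $Y$ that does at least as well satisfies, by (6),
$$P(Y)/\delta\le C(1+|\phi|)P(Y)^{1/2}+CP(Y).$$
For small $\delta$ the supremum can therefore be restricted to

$$
P(Y)\le C\delta^2(1+|\phi|^2),\tag{14}
$$

and (12) follows.

Let $\mu$ be the law of $\phi+Y$ and $m_\mu$ its mean. Expanding the squares gives

$$
w^\delta(\phi,t)=\frac2\delta|\phi|^2+\sup_\mu\Big\{\int\Big(w(y,t)-\frac{|y|^2}{\delta}\Big)d\mu(y)-\frac{|m_\mu-2\phi|^2}{\delta}\Big\},
$$

where $\mu$ ranges over the convex set of finitely supported probability measures. The expression in braces is jointly concave in $(\mu,\phi)$, so $w^\delta-2|\phi|^2/\delta$ is concave. On the other hand, $w^\delta+2|\phi|^2/\delta$ is a supremum of affine functions of $\phi$, and is therefore convex. A locally bounded function with these two properties has a $4/\delta$-Lipschitz gradient [16].

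To prove (13), let $t-s\le1$ and first let $Y$ have values in $D(L_\sigma)$. Let $\varphi_r+Y_r$ be the path with control $\sigma$, without the term $\xi$, that starts from $\varphi_s+Y$. Then
$$\partial_rY_r=L_\sigma Y_r+b(\varphi_r+Y_r,\sigma)-b(\varphi_r,\sigma)-\xi .$$
Since $L_\sigma$ commutes with $\mathbb E$, we can apply (A1) to both $Y_r$ and $\mathbb EY_r$:

$$
\begin{aligned}
\partial_rP(Y_r)&\le CP(Y_r)-2c\,\mathbb E\|Y_r\|^2+4\|\xi\|_*\|\mathbb EY_r\|\\
&\le CP(Y_r)-c\,\mathbb E\|Y_r\|^2+C\|\xi\|_*^2 .
\end{aligned}\tag{15}
$$

In particular $P(Y_r)\le C(P(Y)+\|\xi\|_*^2)$.

Apply domination to the paths $\varphi+Y$, take the expectation, and combine the result with the integral of (15) divided by $\delta$. By (10), the term $c\,\mathbb E\|Y_r\|^2/\delta$ absorbs the difference of the running costs. We obtain

$$
\begin{aligned}
\mathbb E\,w(\varphi_s+Y,s)-\frac{P(Y)}\delta\le{}&w^\delta(\varphi_t,t)+C(t-s)\frac{P(Y)}\delta\\
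&+\int_s^t\Big(k(\varphi_r,\sigma)+C\delta(1+\|\varphi_r\|^2)+\frac C\delta\|\xi\|_*^2\Big)dr.
\end{aligned}
$$

By density this holds for every $Y$. Taking the supremum over (14) gives (13) with an additional term $C\delta(t-s)(1+|\varphi_s|^2)$. Subdivide the time interval and let the mesh size tend to zero. The additional terms converge to an integral that is absorbed in (13).

In the last case of the lemma, (11) is a supremum of $1$-Lipschitz functions, (14) becomes $P(Y)\le\delta^2$, and (10) is not needed. ∎

*Proof of Theorem 2.1 (ii).* The function $u$ need not be uniformly continuous in time, so we lower it before mollifying. For $-\delta\le t\le T+\delta$ let
$$w(\phi,t):=\inf\{u(\phi,t+r):|r|\le\delta,\ t+r\le T\}.$$
This function is continuous and satisfies (6). It is dominated by $h$, because the system is autonomous and a shift $r$ allowed at one time is allowed at all earlier times.

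Let $\kappa$ be a smooth probability density supported in $(-\delta,\delta)$, and put
$$\tilde\psi(\phi,t):=\int\kappa(r)\,w^\delta(\phi,t+r)\,dr.$$
The integrand is measurable, since $w^\delta$ is lower semicontinuous. Lemma 2.1 shows that $\tilde\psi$ is $C^1$, with gradient Lipschitz in $\phi$, and that

$$
\inf_{|s-t|\le2\delta,\ s\le T}u(\phi,s)\le\tilde\psi(\phi,t)\le u(\phi,t)+C\delta(1+|\phi|^2).\tag{16}
$$

Averaging over time shifts preserves (13). Differentiating it at $t=s$ gives, for $\phi\in D_\sigma$ and every $\xi\in X$,
$$\mathcal L_\sigma\tilde\psi+C\delta(1+\|\phi\|^2)\ge-\langle\partial\tilde\psi,\xi\rangle-\frac C\delta\|\xi\|_*^2 .$$
The right hand side is thus bounded above in $\xi$. Hence $\partial\tilde\psi\in V$, and its supremum over $\xi$ equals $\delta\|\partial\tilde\psi\|^2/(4C)$.

Set $\psi_\delta:=\tilde\psi-C_1\delta W$. For large $C_1$, (9) gives (8), and (16) gives $\psi_\delta\le u$ and $\psi_\delta\to u$. ∎

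### 2.2. A Variational Principle along Paths

To use Definition 2.1 we must perturb a function so that it attains its minimum. A perturbation that is small in $C^1$ can have an arbitrarily large derivative along paths. The next lemma keeps this derivative small from above. It is the only step that uses completeness.

**Lemma 2.2.** *Let the system be complete and let $I$ be a compact interval. Let $\Phi:X\times I\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, bounded below and somewhere finite. For every $\epsilon>0$ there is $\chi\in C^1(X\times\mathbb R)$ such that*
$$0\le\chi\le\epsilon,\qquad\mathcal D_\sigma\chi\le\epsilon\ \text{ on }D_\sigma\times\mathbb R\text{ for all }\sigma,$$
*and $\Phi+\chi$ attains its minimum.*

*Proof.* We first construct a family of bump functions. For $z\in X$ define
$$d_z(\phi):=\inf\{\tau+|\phi-z_\tau|\},$$
where the infimum is over all $\tau\ge0$ and all paths starting from $z_0=z$. This function is $1$-Lipschitz and vanishes at $z$. Given a path $\varphi$, continue $z_\tau$ with the control of $\varphi$. Then (3) gives
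$$d_z(\varphi_t)\le t+e^{Ct}d_z(\varphi_0).$$
Therefore $w:=-\min(d_z,1)$ is dominated by a constant that does not depend on $z$.

Given $r\in(0,1)$, use Lemma 2.1 to choose $\delta$ with $0\le w^\delta-w\le r/2$. By (13) with $\xi=0$, we have $\mathcal D_\sigma w^\delta\ge-C$. Take a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[r/2,\infty)$. For $a=(z,s)$ put
$$\chi_{a,r}(\phi,t):=\beta(-w^\delta(\phi))+\beta(|t-s|).$$
Then $\chi_{a,r}\ge0$, $\chi_{a,r}(a)=0$, and

$$
\chi_{a,r}(\phi,t)<1\quad\Longrightarrow\quad d_z(\phi)<r\ \text{ and }\ |t-s|<r.\tag{17}
$$

There is a constant $M_r$, independent of $a$, that bounds the $C^1$ norm of $\chi_{a,r}$ and satisfies $\mathcal D_\sigma\chi_{a,r}\le M_r$.

For $n\ge1$ let $r_n=2^{-n}$, and choose a decreasing sequence $\mu_n>0$ with $\mu_nM_{r_n}\le\epsilon2^{-n}$. Starting from $\Phi_1=\Phi$, choose $a_n=(z^n,s_n)$ and define $\Phi_{n+1}$ by
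$$\Phi_n(a_n)\le\inf\Phi_n+\mu_n/4,\qquad\Phi_{n+1}:=\Phi_n+\mu_n\chi_{a_n,r_n}.$$
The sum $\chi:=\sum_n\mu_n\chi_{a_n,r_n}$ has the required bounds. Since $\inf\Phi_{n+1}\le\Phi_n(a_n)$,
$$\mu_n\chi_{a_n,r_n}(a_{n+1})\le\inf\Phi_{n+1}+\mu_{n+1}/4-\inf\Phi_n\le\mu_n/2 .$$
By (17) the times $s_n$ converge, and some path from $z^n$, of duration $\tau_n<r_n$, ends within distance $r_n$ of $z^{n+1}$.

Fix $m$. Concatenate the controls of these paths for $n\ge m$, and let $y$ be the resulting path from $z^m$. Its total duration is finite, and (3) gives
$$|y_{\tau_m+\dots+\tau_{n-1}}-z^n|\le C2^{-m},\qquad n>m.$$
By completeness, $y_{\tau_m+\dots+\tau_{n-1}}$ converges as $n\to\infty$. Since $m$ is arbitrary, $(z^n)$ is a Cauchy sequence.

Let $a=\lim a_n$. For each $m$,
$$\Phi_m(a)\le\liminf_n\Phi_m(a_n)\le\liminf_n\Phi_n(a_n)\le\inf(\Phi+\chi).$$
Letting $m\to\infty$ shows that $a$ minimizes $\Phi+\chi$. ∎

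### 2.3. Derivation of Existence and Comparison

**Lemma 2.3.** *Let $0\le t_0<t_1\le T$ and $\psi\in C^1(X\times(t_0,t_1])$. Suppose that one of the following holds:*

*(a) the system is complete, $v$ is a supersolution, $\mathcal L_\sigma\psi\ge0$ for all $\sigma$, and $\Phi:=v-\psi$;*

*(b) $v$ is a subsolution, $\mathcal L_\sigma\psi\le0$ for one $\sigma$, and $\Phi:=\psi-v$.*

*If $\Phi\ge-C(1+|\phi|^2)$, then $\Phi\ge\inf_X\Phi(\cdot,t_1)$ on $X\times(t_0,t_1]$.*

*Proof.* The function $\Theta:=W^2+1/(t-t_0)$ satisfies $\mathcal D_\sigma\Theta\le-T^{-2}$. For $\theta>0$ the function $\Phi+\theta\Theta$, extended by $+\infty$ at $t_0$, is lower semicontinuous and bounded below. If the conclusion fails, then for small $\theta$ its infimum is strictly less than its infimum at time $t_1$.

Choose $\epsilon$ smaller than this gap and smaller than $\theta T^{-2}$, and apply Lemma 2.2. In case (b) we apply it to the complete system with the single control $\sigma$. Then $\Phi+\theta\Theta+\chi$ attains its minimum at a time in $(t_0,t_1)$.

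In case (a), $v-(\psi-\theta\Theta-\chi)$ has a minimum there, although
$$\mathcal L_\sigma(\psi-\theta\Theta-\chi)\ge\theta T^{-2}-\epsilon>0\quad\text{for all }\sigma.$$
In case (b), $v-(\psi+\theta\Theta+\chi)$ has a maximum there, although
$$\mathcal L_\sigma(\psi+\theta\Theta+\chi)\le\epsilon-\theta T^{-2}<0.$$
Both statements contradict Definition 2.1. ∎

*Proof of Theorem 2.1 (iii).* Lemma 2.3 (a) gives $v\ge\psi_\delta$. Let $\delta\to0$. Comparison and uniqueness follow together with part (i), which we prove next. ∎

*Proof of Theorem 2.1 (i).* A bound on $\mathcal L_\sigma\psi$ in an open set can be integrated along classical paths in that set. By (3) and density, the integrated bound holds along every path with control $\sigma$ that stays in the set.

Suppose that $u-\psi$ has a local maximum at $(\phi,t)$ and that $\mathcal L_\sigma\psi\le-\epsilon$ nearby for some $\sigma$. For small $\tau$, the path with this control satisfies
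$$\int_t^{t+\tau}h\,ds+u(\varphi_{t+\tau},t+\tau)\le u(\phi,t)-\epsilon\tau,$$
contrary to (5).

Suppose instead that $u-\psi$ has a local minimum and that $\mathcal L_\sigma\psi\ge\epsilon$ nearby for all $\sigma$. By (4), all paths stay in this neighborhood for a common time $\tau$. They all satisfy
$$\int_t^{t+\tau}h\,ds+u(\varphi_{t+\tau},t+\tau)\ge u(\phi,t)+\epsilon\tau,$$
again contrary to (5). Thus $u$ is a viscosity solution.

Now let $v$ be a subsolution as in the statement. Fix $\sigma$ and a classical path $z$ on $[t_0,t_1]$ with this control. Define

$$
\psi(\phi,t):=\frac{e^{K(t_1-t)}}{\delta}|\phi-z_t|^2+\int_t^{t_1}\big(h(z_s,\sigma)+K\delta(1+\|z_s\|^2)\big)ds.
$$

By (A1) and (10), $\mathcal L_\sigma\psi\le0$ for a fixed large $K$ and all small $\delta$. Lemma 2.3 (b) gives, for $t>t_0$,

$$
v(\phi,t)\le\psi(\phi,t)+\sup_y\Big\{v(y,t_1)-\frac{|y-z_{t_1}|^2}{\delta}\Big\}.\tag{18}
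$$

The supremum is a locally bounded semiconvex function of $z_{t_1}$, hence continuous. By (3), inequality (18) extends to nonclassical paths $z$.

Let $\varphi$ be the path with control $\sigma$ and $\varphi_t=\phi$. Apply (18) with $t_0=t-\rho$ and $z_s=\varphi_{s+\rho}$. Let first $\rho\to0$ and then $\delta\to0$. Upper semicontinuity and the growth bound give
$$v(\phi,t)\le\int_t^{t_1}h(\varphi_s,\sigma)\,ds+v(\varphi_{t_1},t_1).$$
Applying this on each interval where a given control is constant proves $v\le u$. ∎

### 2.4. Non-Uniqueness for Incomplete Systems

*Proof of Theorem 2.1 (iv).* For a path on $[0,\tau)$ as in Definition 2.2, let
$$\operatorname{osc}\varphi:=\min\Big(1,\ \limsup_{s,s'\uparrow\tau}|\varphi_s-\varphi_{s'}|\Big).$$
Define $v(\cdot,T):=0$ and
$$v(\phi,t):=-\sup\{\operatorname{osc}\varphi:\varphi_0=\phi,\ \tau\le T-t\}.$$
Then $-1\le v\le0$, and $v$ is Lipschitz in $\phi$ by (3), uniformly in $t$. Restarting a nonconvergent path close to its final time shows that $v(\cdot,T/2)\not\equiv0$.

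Concatenation gives $v(\phi,t)\le v(\varphi_s,t+s)$ for every path from $\phi$ on $[0,s]$. A path of duration at most $s$ has oscillation at most $2\omega_\phi(s)$, while a longer path can be split at time $s$. Hence

$$
\min\Big(-2\omega_\phi(s),\ \inf v(\varphi_s,t+s)\Big)\le v(\phi,t)\le\inf v(\varphi_s,t+s),\tag{19}
$$

where the infima are over paths from $\phi$. It follows that $|v(\phi,t)-v(\phi,t+s)|\le C\omega_\phi(s)$, so $v$ is continuous.

If $v(\phi,t)<0$, then (19) gives $v(\phi,t)=\inf v(\varphi_s,t+s)$ for all small $s$. If $v(\phi,t)=0$, the same equality follows from the upper bound in (19) and $v\le0$. Thus $v$ satisfies (5), with $h=0$, for all sufficiently short times at each point. The existence proof in Section 2.3 used only this property, so $v$ is a viscosity solution. ∎

### 2.5. Error Representation and Long Time Limit

We now return to Example 2.1, with any costs satisfying (A3). This includes the boundary objectives of [7].

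Consider also an approximate system $\partial_t\bar\varphi=\bar f(\bar\varphi,\bar\sigma)$ in a finite dimensional subspace of $V$. Let it have running cost $\bar h$, terminal cost $g$, and a continuous Hamiltonian $\bar H$ defined as in (7).

**Corollary 2.1.** *For Example 2.1, the value function is the unique viscosity solution of (7) with at most quadratic growth. For all $\phi\in V$ and $t<T$,*

$$
\partial\psi_\delta\in V,\qquad\partial_t\psi_\delta+H(\partial\psi_\delta,\phi)\ge0.\tag{20}
$$

*The cost $\bar J$ of any approximate path satisfies*

$$
\bar J-u(\bar\varphi_0,0)\ge\limsup_{\delta\to0}\int_0^T(\bar H-H)\big(\partial\psi_\delta(\bar\varphi_t,t),\bar\varphi_t\big)\,dt.\tag{21}
$$

*Proof.* The system is complete, which gives uniqueness. Fix $\sigma$, and let $\phi_n\in D_\sigma$ converge to $\phi$ in $V$. By (2) and (8), the gradients $\lambda_n=\partial\psi_\delta(\phi_n,t)$ satisfy $c\delta\|\lambda_n\|^2\le C'(1+\|\lambda_n\|)$, with $C'$ independent of $n$. They therefore converge weakly in $V$ to $\partial\psi_\delta(\phi,t)$. Since $f(\phi_n,\sigma)\to f(\phi,\sigma)$ in $V'$, we may pass to the limit in $\mathcal L_\sigma\psi_\delta\ge0$. Taking the infimum over $\sigma$ gives (20).

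The chain rule and $\psi_\delta(\cdot,T)\le g$ give
$$\bar J-\psi_\delta(\bar\varphi_0,0)\ge\int_0^T\big(\partial_t\psi_\delta+\bar H(\partial\psi_\delta,\bar\varphi_t)\big)dt.$$
Insert (20) and let $\delta\to0$. ∎

Let $u_T(\phi)$ denote the optimal cost over $[0,T]$ with $g=0$.

**Corollary 2.2.** *For Example 2.1 there is a number $E_\infty$ such that $|u_T(\phi)-TE_\infty|\le C(1+|\phi|^2)$ for all $T$. Moreover,*

$$
E_\infty=\sup_\psi\inf_{\phi\in V}H(\partial\psi(\phi),\phi),\tag{22}
$$

*where $\psi\in C^1(X)$ has a Lipschitz gradient that maps $V$ into $V$.*

*Proof.* In this example
$$\partial_t|\varphi-\varphi'|^2\le-2c\|\varphi-\varphi'\|^2,\qquad\partial_t|\varphi|^2\le C-2c\|\varphi\|^2.$$
Hence all paths from a given point are uniformly bounded in $X$, and
$$\int_0^\infty e^{ct}\|\varphi-\varphi'\|^2dt\le C|\varphi_0-\varphi_0'|^2,\qquad\int_0^\infty e^{-ct}\|\varphi\|^2dt\le C(1+|\varphi_0|^2).$$
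By the Cauchy-Schwarz inequality, $u_T$ satisfies (6) uniformly in $T$. Then (5) gives $|u_{T+S}(0)-u_T(0)-u_S(0)|\le C$. The first claim follows from the subadditivity of $C+u_T(0)$ and of $C-u_T(0)$.

Integration along bounded paths shows that the right hand side of (22) is at most $E_\infty$. Conversely, $w:=\liminf_{T\to\infty}(u_T-TE_\infty)$ satisfies (6) and is dominated by $h-E_\infty$. Put $\psi:=w^\delta-C_1\delta|\phi|^2$ with $C_1$ large. As in Section 2.1, differentiation of (13) gives
$$\mathcal L_\sigma\psi\ge E_\infty-C\delta+c\delta\|\partial\psi\|^2\quad\text{on }D_\sigma.$$
The proof of (20) then yields $\partial\psi\in V$ and $H(\partial\psi,\phi)\ge E_\infty-C\delta$ on $V$. ∎

## 3. Three Conduction Designs over Long Times

The stationary design problem has the value
$$E_0:=\inf_{\sigma\in\mathcal A}h(\phi_\sigma,\sigma).$$
Constant controls show that $E_\infty\le E_0$. For the continuous problem, hypothesis (19) of [7] is the equality $E_\infty=E_0$.

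**Theorem 3.1.** *Consider Example 2.1, with any $\Omega$ and any $\sigma_-<\sigma_+$.*

*(i) Let $h=\langle q,\phi\rangle+\eta\int_\Omega\sigma\,dx$, with $\eta\in\mathbb R$. If $N\le d-1$, then $E_\infty=E_0$. If $N\ge d$, there are surface currents and $\eta>0$ with $E_\infty<E_0$.*

*(ii) Let $h=-\langle q,\phi\rangle-\eta\int_\Omega\sigma\,dx$, with $\eta\in\mathbb R$. Then $E_\infty=E_0$ for every $N$.*

*(iii) Let $h=\int_{\partial\Omega}|\phi-\varphi^*|^2ds$ and $N\ge2$. There are surface currents $q$ and measurements $\varphi^*$ with $E_\infty=0<E_0$. They can be chosen arbitrarily close to the exact data of a homogeneous conductor of conductivity $(\sigma_-+\sigma_+)/2$.*

*The equalities in (i) and (ii) also hold for the Dirichlet problem.*

For these objectives the expression minimized in $H$ is an integral of a function affine in $\sigma(x)$. Thus $H$ does not change if $\sigma$ may take all values in $[\sigma_-,\sigma_+]$. Integrating (20) and letting $\delta\to0$ shows that piecewise constant controls with such values do not lower $u_T$. Nor do controls that are smooth in $(x,t)$, since uniform approximation of $\sigma$ gives convergence of the states in $L^2(0,T;V)$. We may therefore use both kinds of controls to bound $E_\infty$ from above.

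Write
$$m:=\frac{\sigma_++\sigma_-}2,\qquad\gamma_0:=\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-},$$
and place the centroid of $\Omega$ at the origin.

### 3.1. Minimal Power

Testing the state equation with $\varphi$ and with a fixed $w\in V$ gives

$$
\begin{aligned}
\langle q,\varphi\rangle={}&\partial_t\Big(\frac12|\varphi|^2-2\langle\varphi,w\rangle\Big)+2\langle q,w\rangle\\
&-\int_\Omega\sigma|\nabla w|^2dx+\int_\Omega\sigma|\nabla(\varphi-w)|^2dx.
\end{aligned}\tag{23}
$$

Given a control on $[0,T]$, let $\bar\sigma$ be its time average and choose $w=\phi_{\bar\sigma}$. By (23), the mean cost from $\varphi_0=0$ is at least $h(\phi_{\bar\sigma},\bar\sigma)-C/T$. Constant controls give the opposite bound, so

$$
E_\infty=\inf\{h(\phi_{\bar\sigma},\bar\sigma):\sigma_-\le\bar\sigma\le\sigma_+\}.\tag{24}
$$

Let $N\le d-1$. Given $\bar\sigma$, choose a measurable unit vector field orthogonal to the $N$ gradients of $\phi_{\bar\sigma}$. Let $A(x)$ be the tensor of the laminate with this normal and with arithmetic mean $\bar\sigma(x)$. It acts on these gradients as multiplication by $\bar\sigma$.

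By the local character of the G-closure [1, Section 2.1], there are two-valued coefficients $\sigma_n$ that H-converge to $A$ and converge weakly to $\bar\sigma$. Then $\phi_{\sigma_n}\rightharpoonup\phi_{\bar\sigma}$ in $V$, so the objectives converge. Hence $E_0=E_\infty$.

Next let $N=d$; any further currents are set to zero. Take $q_j=n_j$, the components of the outward normal, and put $w=x/m$ and $\eta=d/m^2$. For stationary states, (23) gives
$$h(\phi_\sigma,\sigma)=\frac{2d|\Omega|}{m}+\int_\Omega\sigma|\nabla(\phi_\sigma-w)|^2dx.$$
The last term vanishes for $\sigma\equiv m$, so $E_\infty=2d|\Omega|/m$ by (24).

A two-valued $\sigma$ has $|1-\sigma/m|=\gamma_0$, and its state satisfies
$$\int_\Omega\sigma\nabla(\phi_\sigma-w):\nabla v\,dx=\int_\Omega(1-\sigma/m)\operatorname{div}v\,dx.$$
Let $v$ be the gradient of the Newtonian potential of $(1-\sigma/m)1_\Omega$. Then $\operatorname{div}v=1-\sigma/m$ in $\Omega$ and $\int_\Omega|\nabla v|^2dx\le\gamma_0^2|\Omega|$. The Cauchy-Schwarz inequality gives
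$$E_0-E_\infty\ge\gamma_0^2|\Omega|/\sigma_+ .$$
This proves (i).

### 3.2. Maximal Power

The potential $\phi_\sigma$ maximizes $2\langle q,\phi\rangle-\int_\Omega\sigma|\nabla\phi|^2dx$, and the maximum equals $\langle q,\phi_\sigma\rangle$. Along any path we therefore have

$$
-\langle q,\varphi_t\rangle=\partial_t\frac{|\varphi_t|^2}2-\Big(2\langle q,\varphi_t\rangle-\int_\Omega\sigma_t|\nabla\varphi_t|^2dx\Big)\ge\partial_t\frac{|\varphi_t|^2}2-\langle q,\phi_{\sigma_t}\rangle .
$$

Thus $h(\varphi_t,\sigma_t)\ge E_0+\partial_t|\varphi_t|^2/2$. Averaging in time proves (ii).

### 3.3. Reconstruction

Stationary measurements are reciprocal. We show that a moving scalar conductivity can produce constant measurements that are not. Homogenization of time oscillations in symmetric matrix coefficients is used for another purpose in [22]. For a scalar coefficient the effect we need first appears at third order in the contrast.

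Let $0<\gamma\le\gamma_0$ and set

$$
\begin{aligned}
s(y,\tau)&:=\tfrac13\big(\cos y_1+\cos(y_2+\tau)+\sin(y_1+y_2+\tau)\big),\\
\sigma^\epsilon(x,t)&:=m\big(1+\gamma s(x/\epsilon,mt/\epsilon^2)\big).
\end{aligned}
$$

These controls have values in $[\sigma_-,\sigma_+]$. We use the periodic homogenization theorem for parabolic equations [3, Chapter 2]. As $\epsilon\to0$, the states converge weakly in $L^2(0,T;V)$ and strongly in $L^2(0,T;X)$ to the solution with a constant tensor $A$. This tensor is given by
$$Ae_j=m\,\mathcal M\big((1+\gamma s)F_j\big),\qquad F_j=e_j+\nabla w_j,\qquad\partial_\tau w_j=\operatorname{div}\big((1+\gamma s)F_j\big),$$
where $w_j$ is periodic and $\mathcal M$ is the mean over the space-time cell.

Let $\Gamma$ be the Fourier multiplier $\xi\otimes\xi/(i\nu+|\xi|^2)$ at space frequency $\xi$ and time frequency $\nu$, set to zero for $\xi=0$. Its norm on $L^2$ is at most one. The cell problem reads $F_j=e_j-\gamma\Gamma(sF_j)$, and the Neumann series gives

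$$
A/m=I-\gamma^2\mathcal M(s\Gamma s)+\gamma^3\mathcal M(s\Gamma s\Gamma s)+\mathcal O(\gamma^4).\tag{25}
$$

The quadratic term is symmetric, because the symbol of $\Gamma$ is a symmetric matrix.

The frequencies of $s$ are $\pm k_1,\pm k_2,\pm k_3$, where
$$k_1=(e_1,0),\qquad k_2=(e_2,1),\qquad k_3=(-e_1-e_2,-1).$$
The Fourier coefficients at $k_1,k_2,k_3$ are $1/6$, $1/6$ and $i/6$. We have $\Gamma(k_j)=\zeta_jP_j$, where $P_j$ projects onto the space frequency of $k_j$, and
$$\zeta_1=1,\qquad\zeta_2=\frac{1-i}2,\qquad\zeta_3=\frac{4+2i}5 .$$
The only triples of frequencies with sum zero are the permutations of $\pm(k_1,k_2,k_3)$. Hence

$$
\mathcal M(s\Gamma s\Gamma s)=2\operatorname{Re}\Big(\frac i{216}\sum_{j\ne l}\bar\zeta_j\zeta_lP_jP_l\Big)=-\frac1{108}\sum_{j<l}\operatorname{Im}(\bar\zeta_j\zeta_l)\,[P_j,P_l].
$$

With $R=e_1\otimes e_2-e_2\otimes e_1$ we have $[P_1,P_2]=0$, $[P_1,P_3]=R/2$ and $[P_2,P_3]=-R/2$. Also $\operatorname{Im}(\bar\zeta_1\zeta_3)=2/5$ and $\operatorname{Im}(\bar\zeta_2\zeta_3)=3/5$. The cubic coefficient in (25) is therefore $R/1080$, and
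$$A_{12}-A_{21}=\frac{m\gamma^3}{540}+\mathcal O(\gamma^4)\neq0$$
for all small $\gamma$.

For $j=1,2$ choose the currents $q_j=(Ae_j)\cdot n$ and the measurements $\varphi_j^*=x_j$. Set all other currents and measurements to zero. Then $\varphi^*$ is a stationary solution of the homogenized problem.

Starting from $\varphi^*$, the states for $\sigma^\epsilon$ are bounded in $L^2(0,T;V)$ and converge to $\varphi^*$ in $L^2(0,T;X)$. The trace inequality $\int_{\partial\Omega}|v|^2ds\le C|v|\,\|v\|$ shows that their costs tend to zero. Thus $u_T(\varphi^*)=0$ for all $T$, and $E_\infty=0$.

Every stationary state $\phi=\phi_\sigma$ satisfies $\langle q_2,\phi_1\rangle=\langle q_1,\phi_2\rangle$, whereas
$$\langle q_2,\varphi_1^*\rangle-\langle q_1,\varphi_2^*\rangle=|\Omega|(A_{12}-A_{21}).$$
The Cauchy-Schwarz inequality now gives

$$
E_0\ge\frac{|\Omega|^2(A_{12}-A_{21})^2}{\int_{\partial\Omega}(q_1^2+q_2^2)\,ds}>0 .
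$$

As $\gamma\to0$, the data converge to those of the conductivity $m$. This proves (iii) and completes the proof of Theorem 3.1. ∎

The last bound uses only reciprocity. The gap therefore remains if the stationary problem is relaxed to intermediate values or to symmetric tensors. The case of tomography with a single current is left open.

## 4. An Example from Optimal Stirring

Let $X=V=L^2((\mathbb R/2\pi\mathbb Z)^2)$, and let the control $\sigma$ be a smooth divergence free velocity field. Take $b=0$, $\phi_\sigma=0$ and $L_\sigma=-\sigma\cdot\nabla$, the generator of a group of isometries. For smooth $z$,
$$\langle L_\sigma\phi,\phi-z\rangle=\langle\phi,L_\sigma z\rangle\le|\phi|\,\|\sigma\|_{L^2}\|\nabla z\|_{L^\infty}.$$
Hence (A1) and (A2) hold for every set of velocities that is bounded in $L^2$.

**Corollary 4.1.** *If $\mathcal A$ is defined by $\|\sigma\|_{H^1}\le1$, then for all costs satisfying (A3), equation (7) has exactly one viscosity solution of at most quadratic growth. If $\mathcal A$ is defined by $\|\sigma\|_{L^\infty}\le1$, then (7) with $h=g=0$ has more than one bounded continuous viscosity solution.*

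*Proof.* In the first case a control on $[0,\tau)$ is a divergence free field in $L^\infty(0,\tau;H^1)$. By the theorem of DiPerna and Lions [13, Section II], every weak solution in $L^\infty(0,\tau;L^2)$ of the corresponding transport equation belongs to $C([0,\tau];L^2)$. The system is thus complete, and Theorem 2.1 (iii) applies.

In the second case we use mixing in finite time, in the spirit of [11] and [18]. Consider the state $\cos(k\cdot x)$ with $k\in\mathbb Z^2$ and $k_1=2^n$. For an integer $j$, let $S(x_2)$ be the fractional part of $jx_2/(2\pi)$. In time $2\pi2^{-n}$, the shear $(S(x_2),0)$ changes the state into
$$\cos\big(k_1x_1+(k_2-j)x_2\big).$$
Choose $j$ so that $k_2-j=2^{n+1}$. Then exchange the coordinates and repeat. In finite total time we pass through infinitely many orthogonal states of equal norm.

Replace each $S$ by a mollification, which is still bounded by one. By dominated convergence, the error in each step can be made arbitrarily small in $L^2$. The flows are isometries, so the accumulated error is at most the sum of these errors. We obtain an admissible path that is not Cauchy at its final time, and Theorem 2.1 (iv) applies. ∎
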